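# FIXED PRECISION COUNTING FROM BIASED SAMPLERS: THE EXPONENT 2/5 FOR BOUNDED MARGINALS

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sum of nonnegative weights over binary words of length $n$ can be estimated through a product of conditional probabilities. The usual analysis of this product needs samplers whose bias is of order $1/n$. We ask how much bias can be tolerated by an arbitrary method which evaluates weights and draws approximate samples conditional on a prefix. Suppose that the nonzero conditional probabilities of the letters are bounded below by a constant, and that bias is measured in total variation. We prove that the threshold is then $n^{-2/5}$. For every fixed $\gamma>0$, bias $n^{-2/5-\gamma}$ permits any relative precision in polynomial time. Bias $n^{-2/5+\gamma}$ forces $\exp(n^{\Omega(1)})$ queries in the worst case, even for a factor of 2. For arbitrary weights we show that total variation bias $n^{-4/7-\gamma}$ and pointwise relative bias $n^{-3/8-\gamma}$ can be tolerated, and that relative bias $n^{-1/3+\gamma}$ cannot. In these last two settings the exact exponents remain open.

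*Keywords:* approximate counting; self-reducibility; bias; product estimator; query complexity

2020 Mathematics Subject Classification: Primary 65C05; 68W20. Secondary 60J10; 68Q17

## 1. Introduction

The subject of this paper is the accuracy which a sampler must have before it can be used for counting. Let $\theta$ be a sum of nonnegative weights over binary words of length $n$, for example a partition function. We seek an estimator with

$$\mathrm P(|\hat\theta-\theta|\le\varepsilon\theta)\ge1-\alpha, \tag{1.1}$$

at a cost polynomial in $n$, $\varepsilon^{-1}$, and $\ln\alpha^{-1}$.

The classical route is due to Jerrum, Valiant, and Vazirani [8]. It expresses $\theta$ through a product of $n$ conditional probabilities, estimates each factor by an average, and takes a median of independent runs. In the analysis of such estimators by Niemiro and Pokarowski [10, Proposition 3.1], the relative bias of each factor has to be $O(1/n)$. Current statements of the reduction make the same demand; see [4, Lemma 3.1]. Averages reduce variance and medians raise confidence, but neither affects bias. A convergent Markov chain can be run for longer, whereas a learned, variational, or physical sampler may have an error which cannot be reduced. It is therefore natural to ask how much bias is compatible with (1.1).

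We allow every algorithm which evaluates weights and calls a biased sampler conditional on a prefix of its choice. For weights with bounded marginals and bias in total variation, we find the critical exponent. It is neither the value 1 given by the product estimator nor the value $\frac12$ given by importance sampling, but $\frac25$. Below the threshold, the bias need not depend on $\varepsilon$. To our knowledge, no tolerance beyond the order $n^{-1/2}$, apart from logarithms, has been published in this model, and neither has a lower bound.

Section 2 describes the model and the known methods. Section 3 recalls why estimates within a constant factor are enough. In Section 4 we construct such estimates by averaging along paths which alternate at random between the sampler and an explicit approximation to it. Theorem 4.1 gives the resulting guarantees, including weaker ones for arbitrary weights. Section 5 contains the lower bound, Theorem 5.1. Corollaries and examples are collected in Section 6.

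## 2. Biased samplers

Let $w\colon\{0,1\}^n\to[0,\infty)$. Words of length $n$ are called *leaves*. For a word $v$ of length $|v|\le n$, let $Z(v)$ be the total weight of the leaves which begin with $v$. The target is $\theta=Z(\emptyset)>0$. Call $v$ *live* if $Z(v)>0$. In that case let $\pi_v$ be the distribution proportional to $w$ on these leaves, and put

$$p(vi)=\frac{Z(vi)}{Z(v)},\qquad i=0,1.$$

The weights are *$b$-bounded*, where $0<b\le\frac12$, if every $p(vi)$ is either 0 or at least $b$.

An algorithm may make two kinds of queries. It may evaluate $w$ at a leaf. It may also name a word $v$ and receive an independent draw from a fixed but unknown distribution $\tilde\pi_v$ on the leaves beginning with $v$. The sampler has *additive bias* $\delta$ if

$$\|\tilde\pi_v-\pi_v\|_{\mathrm{TV}}\le\delta\quad\text{for every live }v.$$

It has *relative bias* $\delta$ if $|\tilde\pi_v(x)-\pi_v(x)|\le\delta\pi_v(x)$ for every live $v$ and every $x$. The second condition implies the first. Operations on real numbers have unit cost. The lower bounds count queries only.

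Three known methods serve as benchmarks.

*Method 1: the product estimator.* Build a leaf $x$ by always choosing the letter which appears more likely, and use

$$\theta=w(x)\prod_{j=1}^n p(x_1\cdots x_j)^{-1}. \tag{2.1}$$

Bias $\delta$ distorts this product by a factor $\exp(O(n\delta))$, so $\delta$ must be of order $\varepsilon/n$.

*Method 2: refinement.* Sinclair and Jerrum [12] showed that estimates of all the $Z(v)$ within a polynomial factor can be refined to any precision. Together with (2.1), this allows $\delta=O(n^{-1}\ln n)$.

*Method 3: importance sampling.* For $b$-bounded weights, estimate each $p$ by some $q$ with error $O(\delta)$, keeping the zeros exact. Draw $x$ letter by letter from $q$. Then $w(x)/\prod q$ is unbiased, as in Knuth [9], and its relative second moment is at most $(1+O(\delta^2/b))^n$. This allows $\delta=O(\sqrt{n^{-1}\ln n})$.

Each method looks only at the first letter of a sample. The gain in Section 4 comes from the later letters.

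Throughout, $n$ is large. The symbols $c$ and $C$ denote positive constants which may depend on $b$ and $\gamma$ only.

## 3. Rough estimates suffice

We use the principle of [12] in the following form. The proof is a standard splitting argument; cf. [1].

**Proposition 3.1.** *Suppose that we can evaluate a function $\hat Z$ which equals $w$ on the leaves and satisfies $\mathrm e^{-1}Z\le\hat Z\le\mathrm eZ$ on all words. Then there is a random variable $Y$ with $\mathrm E\,Y=\theta$ and $\operatorname{var}Y\le\mathrm e^2n\theta^2$. It can be generated with $O(n)$ evaluations of $\hat Z$ on average.*

*Proof.* Start one particle at $\emptyset$. Independently, each particle at $v$ places at each child $u$ a Poisson number of particles with mean $\hat Z(u)/\hat Z(v)$. The number $N(u)$ of particles at $u$ has mean $\hat Z(u)/\hat Z(\emptyset)$. Hence every level holds at most $\mathrm e^2$ particles on average. Summing over live words, put

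$$Y_j=\hat Z(\emptyset)\sum_{|u|=j}N(u)\frac{Z(u)}{\hat Z(u)}.$$

This is a martingale with $Y_0=\theta$. Its $j$th increment has variance

$$\hat Z(\emptyset)\sum_{|u|=j}\frac{Z(u)^2}{\hat Z(u)}\le\mathrm e^2\theta^2.$$

The final value $Y=Y_n$ is $\hat Z(\emptyset)$ times the number of particles at the leaves, so it is observable. ∎

## 4. Averages along mixed paths

**Theorem 4.1.** *Fix $0<\gamma<1$ and $b>0$. Assume one of the following:*

(a) *the weights are $b$-bounded and the sampler has additive bias $\delta=n^{-2/5-\gamma}$;*

(b) *the weights are arbitrary and the sampler has additive bias $\delta=n^{-4/7-\gamma}$;*

(c) *the weights are arbitrary and the sampler has relative bias $\delta=n^{-3/8-\gamma}$.*

*Then, for all $0<\varepsilon<1$ and $0<\alpha<\frac12$, an estimator satisfying (1.1) can be computed with at most $Cn^{O(1/\gamma)}\varepsilon^{-2}\ln\alpha^{-1}$ queries and operations.*

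Two older ideas enter the proof. Identity (4.2) below is the one behind Bennett's acceptance ratio method [2]. The norm in which we iterate is modelled on the martingale norms used for backward equations with quadratic growth; see Tevzadze [15].

The three cases differ only in the choice of a stride length $\ell$ and a cutoff $\beta$.

| Case | $\ell$ | $\beta$ |
|---|---|---|
| (a) | $\lceil n^{3/5}\rceil$ | $b/2$ |
| (b) | $\lceil n^{3/7}\rceil$ | $1/(8\ell)$ |
| (c) | $\lceil n^{1/2}\rceil$ | $n^{-3}$ |

Put

$$K=\lceil n/\ell\rceil,\qquad\sigma=K^{-1/4}n^{-\gamma},\qquad a=\sigma n^{\gamma/2}.$$

Then $a\le1$ and $a^2\sqrt K=n^{-\gamma}$. Up to constants, $\sigma$ equals $\delta\sqrt\ell$ in (a) and (c), and $\delta\ell$ in (b).

We shall define random quantities at every word, using independent randomness. The algorithm computes such a quantity only when it is first needed, and stores it.

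### 4.1. One stride

At each nonleaf $v$ draw $n^{12}$ samples. Declare $v$ live if one of them has positive weight, and let $q(vi)$ be the frequency of $i$ as the next letter. By Hoeffding's inequality and a union bound, the following holds with probability $1-o(1)$. All declarations are correct, and at every live word

$$|q-p|\le2\delta\ \text{ in (a) and (b)},\qquad|q-p|\le\delta(p+\beta)\ \text{ in (c)}. \tag{4.1}$$

We work on this event.

Call an edge *light* if $q<\beta$. In (a) the light edges are exactly those with $p=0$; there we reset $q$ to 0 on the light edge and to 1 on its sibling. In all cases a light edge has $p\le2\beta$, and every other edge has $|p-q|\le q/2$.

For a live nonleaf $v$, let $G(v)$ consist of its descendants of length $\min(|v|+\ell,n)$ which are reached without using a light edge. For $u\in G(v)$ define

$$P(v,u)=\frac{Z(u)}{Z(v)},\qquad Q(v,u)=\prod_{\text{edges from }v\text{ to }u}q,\qquad\xi(v,u)=\ln\frac{P(v,u)}{Q(v,u)}.$$

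Let $\tilde P(v,u)$ be the probability that a draw from $\tilde\pi_v$ begins with $u$. Both $P$ and $Q$ give $G(v)$ mass at least $\frac34$.

A *stride* from $v$ is generated as follows. Toss a fair sign $s$. If $s=1$, call the sampler at $v$ and truncate its output to length $\min(|v|+\ell,n)$. If $s=-1$, generate the same number of letters from $q$, abandoning the trial at a light edge. Repeat until the result $u$ lies in $G(v)$, and return the last pair $(u,s)$. Each trial succeeds with probability at least $\frac12$.

Let $\psi(x)=2\tanh(x/2)$.

**Lemma 4.1.** *For a stride $(u,s)$ from any live nonleaf $v$, with $\xi=\xi(v,u)$,*

$$\mathrm P(|\xi|>a)\le\frac{Cn^{-\gamma}}K,\qquad|\mathrm E(\psi(\xi)-2s)|\le\frac{Cn^{-\gamma}}K.$$

*Proof.* First generate the letters from $p$, or from $q$, stopping at a light edge. The variable $\xi$ is a sum of at most $\ell$ terms $\ln(p/q)$.

At a word with a light edge, the other edge contributes 0 in (a), at most $C\delta$ in modulus in (b), and at most $C\delta\beta$ in (c). These terms add up to at most $C\sigma$.

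At a word with no light edge, (4.1) gives

$$\Big|\ln\frac pq\Big|\le C\sigma,\qquad\sum_{i=0,1}\frac{(p(vi)-q(vi))^2}{q(vi)}\le\frac{C\sigma^2}\ell.$$

So the conditional mean and second moment of such a term are $O(\sigma^2/\ell)$, under either law.

Freedman's inequality [6] bounds the probability that a martingale exceeds $t$ by $\exp(-t^2/(2Bt+2S))$, if its increments are bounded by $B$ and its total conditional variance by $S$. Consequently, the set $\{u\in G(v)\colon|\xi|>a\}$ has mass at most $2\exp(-cn^{\gamma/2})$ under both $P$ and $Q$.

The endpoint of a stride has law $(\tilde P+Q)/D$, where $D=\tilde P(v,G(v))+Q(v,G(v))\ge1$. In (a) and (b), replacing $P$ by $\tilde P$ adds at most $\delta\le Cn^{-\gamma}/K$ to the mass of a set. In (c) it at most doubles the mass. This proves the first inequality.

By the definition of $\xi$,

$$(P+Q)\psi(\xi)=2(P-Q). \tag{4.2}$$

Hence

$$D\,\mathrm E(\psi(\xi)-2s)=\sum_{u\in G(v)}\big[(\tilde P+Q)\psi(\xi)-2(\tilde P-Q)\big]=\sum_{u\in G(v)}(\tilde P-P)(\psi(\xi)-2).$$

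In (a) and (b) the modulus of this sum is at most $8\delta$.

In (c) the terms containing $\psi$ contribute at most $\delta a+4\exp(-cn^{\gamma/2})$. The remaining terms contribute at most $2\delta(1-P(v,G(v)))\le4\delta\beta\ell$. Since $K\delta a\le Cn^{-3\gamma/2}$ in this case, the second inequality follows. ∎

### 4.2. A contraction

Starting from $X_0=v$, make strides $(X_{j+1},s_j)$ until a leaf $X_*$ is reached. At most $K$ strides are needed. Write $\mathrm E_v$ for the corresponding expectation, and put $Q_j=Q(X_j,X_{j+1})$ and $\xi_j=\xi(X_j,X_{j+1})$. With $V=\ln Z$, we have

$$\ln w(X_*)-\sum_j\ln Q_j=V(v)+\sum_j\xi_j. \tag{4.3}$$

The left-hand side is observable. By Lemma 4.1, the drift of $\sum\xi_j$ comes from the observable signs $s_j$, from rare outliers, and from the cubic remainder $\phi(x)=x-\psi(x)$. We estimate the last two from a previous approximation to $V$.

For a function $r$ on the live words which vanishes on the leaves, define

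$$\|r\|=\max\Big\{\|r\|_\infty,\ K^{-1/2}\max_v\mathrm E_v\sum_j|r(X_{j+1})-r(X_j)|\Big\}.$$

Note that $\|r\|\le2\sqrt K\|r\|_\infty$.

Let $H\ge1$, and let $[x]_a$ be the point of $[-a,a]$ nearest to $x$. Put

$$g(x)=\begin{cases}\phi([x]_a)&\text{if }|x|\le2H+a,\\ x&\text{otherwise.}\end{cases}$$

Given a function $f$ which equals $V$ on the leaves, set $\hat\xi_j=f(X_{j+1})-f(X_j)-\ln Q_j$ and

$$W_{f,H}=\ln w(X_*)-\sum_j\big(\ln Q_j+2s_j+g(\hat\xi_j)\big). \tag{4.4}$$

**Lemma 4.2.** *Assume that $\|f-V\|\le H$, and let $f'(v)=\mathrm E_vW_{f,H}$. Then*

$$\|f'-V\|\le Cn^{-\gamma}H.$$

*Moreover, $|W_{f,H}-V(v)|\le K(4H+4)$ on every path started at $v$.*

*Proof.* Put $r=f-V$. Then $\hat\xi_j-\xi_j=r(X_{j+1})-r(X_j)$, which has modulus at most $2H$.

If $|\hat\xi_j|>2H+a$, then $|\xi_j-g(\hat\xi_j)|\le2H$. Otherwise $|\xi_j|\le4H+a$ and $|g(\hat\xi_j)|\le a$. In either case

$$|\xi_j-g(\hat\xi_j)|\le4H+2. \tag{4.5}$$

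Together with (4.3), this proves the last assertion.

If $|\xi_j|\le a$, the first branch of $g$ applies. Since $0\le\phi'(x)=\tanh^2(x/2)\le x^2/4$, we then have

$$|\xi_j-g(\hat\xi_j)-\psi(\xi_j)|=|\phi(\xi_j)-\phi([\hat\xi_j]_a)|\le\frac{a^2}4|r(X_{j+1})-r(X_j)|. \tag{4.6}$$

Let $r'=f'-V$ and $e(v)=\mathrm E_v(\xi_0-g(\hat\xi_0)-2s_0)$. By (4.3), $r'(v)=\mathrm E_v\sum_je(X_j)$. Lemma 4.1, (4.5), and (4.6) give

$$|e(v)|\le\frac{a^2}4\mathrm E_v|r(X_1)-r(v)|+\frac{Cn^{-\gamma}H}K.$$

Summing along the path, we obtain

$$A:=\max_v\mathrm E_v\sum_j|e(X_j)|\le\frac{a^2\sqrt K}4H+Cn^{-\gamma}H\le Cn^{-\gamma}H.$$

In particular $\|r'\|_\infty\le A$.

The increment $r'(X_{j+1})-r'(X_j)$ has conditional mean $-e(X_j)$. Telescoping $r'(X_j)^2$ therefore yields

$$\mathrm E_v\sum_j(r'(X_{j+1})-r'(X_j))^2=2\,\mathrm E_v\sum_jr'(X_j)e(X_j)-r'(v)^2\le2A^2.$$

By the Cauchy–Schwarz inequality, $\|r'\|\le\sqrt2A$. ∎

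### 4.3. The estimator

Let $I=\lceil4/\gamma\rceil$ and $H_i=n^{2-i\gamma/2}$. For a live word $v$, follow the edges with the larger $q$ to a leaf $x$, and put $f_0(v)=\ln w(x)-\sum\ln q$, the sum being over these edges.

**Algorithm 4.1.** (*Median of corrected path averages.*)

```
Inputs: n, γ, ε, α.
for each of O(ln(1/α)) independent runs do
    define q and f_0 as above
    for i = 0 to I − 1 do
        define f_{i+1}(v) as the average of n^12 copies of (4.4),
        started at v, with f = f_i and H = H_i
    end for
    define Ẑ = exp(f_I) on live words and Ẑ = 0 elsewhere
    average ⌈800 n/ε²⌉ copies of Y from Proposition 3.1,
    evaluating the functions above only on demand
end for
Output: the median of the averages.
```

*Proof of Theorem 4.1.* Every edge which is not light has $|\ln(p/q)|\le1$. Hence $\|f_0-V\|_\infty\le n$ and $\|f_0-V\|\le H_0$.

Suppose that $\|f_i-V\|\le H_i$ for some $i<I$, so that $H_i\ge1$. By Lemma 4.2, the variables being averaged lie within $n^3$ of $V(v)$. By Hoeffding's inequality, each average is within $n^{-2}$ of its mean, except with probability $2\mathrm e^{-n^2/2}$. A union bound over all words shows that, with probability $1-o(1)$,

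$$\|f_{i+1}-V\|\le Cn^{-\gamma}H_i+2\sqrt Kn^{-2}\le H_{i+1}.$$

Since $H_I\le1$, the function $\hat Z$ satisfies the assumptions of Proposition 3.1. By Chebyshev's inequality, the average of the copies of $Y$ has relative error at most $\varepsilon$ with conditional probability at least $0.99$.

With probability $1-o(1)$, no stride in any of the definitions needs more than $n^2$ trials. One value of $f_{i+1}$ then requires polynomially many queries and values of $f_i$. Thus one value of $\hat Z$ costs $n^{O(I)}$.

Abort a run, with output 0, if its cost exceeds one hundred times the resulting bound on its mean cost. Each run then succeeds with probability at least $\frac34$. The median of an odd number $M$ of runs fails with probability at most $(3/4)^{M/2}$; see [10, (2.6)]. This gives (1.1). For bounded $n$, sum the weights directly. ∎

## 5. A lower bound

**Theorem 5.1.** *Fix $0<\gamma\le\frac1{10}$, and let $n$ be large. Consider positive weights for which every $p(vi)$ lies in $[\frac13,\frac23]$, and samplers with either*

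(a) *additive bias $n^{-2/5+\gamma}$, or*

(b) *relative bias $n^{-1/3+\gamma}$.*

*In each case, an algorithm which estimates $\theta$ within a factor $\exp(n^{\gamma/5})$, with probability at least $\frac23$ on every such input, makes at least $\exp(cn^{\gamma/5})$ queries in the worst case.*

Theorems 4.1(a) and 5.1(a) together identify the exponent $\frac25$ for every fixed $b\le\frac13$.

Without a sampler, hardness follows by hiding a heavy subtree, as in Stockmeyer [14]. Here the sampler finds the heavy parts, and every conditional probability will be close to $\frac12$. Instead, we hide a multiplicative random walk which forgets its starting value along any path that an algorithm can construct. Forgetting is expressed through coalescence of random maps, as in Propp and Wilson [11].

The notation of Section 4 is not used below.

### 5.1. The instances

Let $m=\lfloor n^{\gamma/5}\rfloor$, and set

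$$\eta=m^2n^{-2/5},\quad\ell=\lceil\eta^{-3/2}\rceil\quad\text{in (a)};\qquad\eta=m^2n^{-1/3},\quad\ell=\lceil m/\eta\rceil\quad\text{in (b)}.$$

In both cases put

$$\tau=\ell\eta^2,\quad k=\lceil m^2/\tau^2\rceil,\quad L=2k\ell+1,\quad\Gamma=k\tau^{3/2},\quad\delta'=m^2\eta,$$

$$R_j=2(j+1)\tau^{-1/2}\ln^2n,\qquad R=R_m.$$

Thus $\tau\sim\sqrt\eta$ in (a) and $\tau\sim m\eta$ in (b). Direct substitution gives

$$\tau\to0,\quad\eta=o(\tau),\quad k\tau^2\sim m^2,\quad mL=o(n),\quad R=o(\Gamma),\quad R_0>n^{\gamma/5}. \tag{5.1}$$

Every word will receive a value $z(v)>0$, equal to the mean of the values of its children. We take $w=z$ on the leaves, so that $Z(v)=2^{n-|v|}z(v)$. The root value is $\mathrm e^{R_0}$ or $\mathrm e^{-R_0}$, with equal probabilities.

The first $mL$ levels form $m$ *blocks* of $L$ steps. A word of length $jL$, $0\le j\le m$, is a *gate of level $j$*. Its descendants which are gates of level $j+1$ are its *successors*. Below the gates of level $m$ the value is constant.

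At every nonleaf, an independent fair *orientation* names one child plus and the other minus. A path therefore has a sign $s_t=\pm1$ at each step. The first $2k\ell$ steps of a block are *ordinary*, and the last is *closing*. An ordinary step is either *active*, in which case it multiplies $z$ by $1+\eta s_t$, or *idle*, in which case it leaves $z$ unchanged. Write $x_t=\ln(1+\eta s_t)$.

Each gate of level $j<m$ has an independent *environment*, which governs the block below it. The environment consists of a uniform mode, I or II, an independent uniform direction $d=\pm1$, and a set of marks.

*Mode I.* The ordinary steps are divided into $k$ consecutive *units* of length $2\ell$, and $h=\sqrt\tau\ln n$. A *clock* runs during the first half of each unit. It runs during the second half if the sum of the $x_t$ over the first half has strictly the sign $d$. In addition, it stops for the rest of the unit once the running sum of the $x_t$ in that unit exceeds $h-2\eta$ in modulus.

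*Mode II.* Each ordinary step is a unit, the clock always runs, and $h=2\eta$.

In either mode let $U$ be the number of units. Let $\Delta_i$ be the sum of the $x_t$ over the steps of unit $i$ at which the clock runs. This sum and its partial sums have modulus at most $h$. The *marks* are $\lceil Uh/\Gamma\rceil$ units, chosen independently and uniformly.

Put $y=d\ln z$, and define a floor for unit $i$ by

$$F_i=-R_j-h\cdot\#\{\text{marked units among }1,\dots,i\}.$$

An ordinary step in unit $i$ is active exactly when three conditions hold:

- the clock runs;
- $y\ge F_i$ at the start of the unit;
- $y<R_j$ just before the step.

The closing step is idle if $y<R_j$. Otherwise it gives the plus child the value $z^*=\mathrm e^{dR_j}$ and the minus child the value $2z-z^*$.

Note that the signs at idle steps have no influence on later values of $z$. A sign can affect only the clock of its own unit, and an idle step is followed only by idle steps in that unit.

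We now define the sampler. Let $\nu_0$ be the law of $\ell$ independent signs with mean $\eta$. In (a) put

$$\nu_d=(1-\delta')\nu_0+\delta'\cdot(\text{point mass at }(d,\dots,d)).$$

In (b) put

$$\nu_d(s)=\nu_0(s)\big(1+d\delta'(\mathbf 1_B(s)-\nu_0(B))\big),\qquad B=\Big\{\sum_{i=1}^\ell s_i>\eta\ell\Big\}.$$

Called at $v$, the sampler first appends $2m$ uniform letters, stopping if it reaches a leaf. Let $v'$ be the resulting word. From there it follows a *proposed sign* at each active step, a fair sign at each idle step, and the exact law at each closing step.

The proposed signs are independent with mean $\eta$, with one exception. Suppose that the step from $v'$ belongs to a block in mode II. Then the first $\ell$ proposals, as far as they concern ordinary steps of that block, are the initial coordinates of a vector with law $\nu_d$.

**Lemma 5.1.** *If $|\ln z|\le R_j$ at a gate of level $j<m$, then $|\ln z|\le R_{j+1}$ at all its successors. The weights and the sampler satisfy the assumptions of Theorem 5.1.*

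*Proof.* With $F_0=-R_j$, induction gives

$$y\ge F_i-h\quad\text{at the end of unit }i. \tag{5.10}$$

Indeed, a unit which starts with $y\ge F_i$ loses at most $h$, and any other unit is idle. The total loss below $-R_j$ is therefore at most $Uh^2/\Gamma+2h$. Here $Uh^2/\Gamma$ equals $\tau^{-1/2}\ln^2n$ in mode I and $8\tau^{-1/2}$ in mode II, so the loss is at most $R_{j+1}-R_j$.

Before the closing step, $y\le R_j+2\eta$. That step changes $z$ by a factor in $[1-3\eta,1+3\eta]$, and only if $y\ge R_j$. This proves the first assertion. It also shows that $|2p-1|\le3\eta$ everywhere.

The uniform prefix changes probabilities by a factor $1+O(m\eta)$. If $\nu_d$ were replaced by $\nu_0$, the continuation would have the exact law $\pi_{v'}$. The laws $\nu_d$ and $\nu_0$ are within $\delta'$, additively in (a) and relatively in (b). Applying a common Markov kernel preserves either relation. The total bias is thus at most $2\delta'$, which is small enough because $2m^4\le n^\gamma$. ∎

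### 5.2. Exploration

Consider an algorithm making at most $N$ queries. We give it the weight of every sampled leaf for free. Each query then concerns one leaf, and we say that it *touches* all the prefixes of this leaf.

A sampling query at $v$, with $|v|+2m<n$, *collides* if the prefix of length $|v|+m$ of its output has been touched earlier. The probability of any collision is at most $N^22^{-m}$. We stop the experiment at the first collision.

Classify the nonleaves when they are first touched. In a sampling query, those from $v'$ downwards are *tilted* and form the *segment* of that query. All others are *free*. In particular, the $m$ words immediately above a segment are free.

At a tilted word, the sampler chooses a sign without looking at the orientation. A fresh fair orientation then converts this sign into a letter. So the letter is uniform and independent of the sign. Until a collision, the experiment therefore has the same law as the following one. Every sampling query returns a uniform leaf below $v$, and the hidden signs along its segment are generated by the sampler's rule. At free words the signs are fair.

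On the path from a touched gate $u$ to a touched successor $u'$, there are three types of steps.

- A step from a free word is *free*.
- A step from a tilted word is *forward* if it goes to the child chosen by the query which owns that word.
- Otherwise it is an *exit*.

The steps belonging to one segment are consecutive, and only the last of them can be an exit. Hence the path has at most $L/m+1$ exits in the block. We call the list of types, together with the segments, the *itinerary* from $u$ to $u'$. It is determined by the queries and the returned leaves.

Since idle signs do not affect $z$, we may compute values using a fair sign at each free ordinary step, the proposed sign at each forward step, and its negative at each exit. At a closing step we use a uniform random variable to choose the sign with the required probability.

Collect all the randomness which the block below $u$ might need into a *bundle*. It contains the environment, fair signs, signs with mean $\eta$, and uniform variables for all words of the block. It also contains an independent vector with law $\nu_d$ for each query number. The bundles of different gates are independent. For a gate $u$ of level $j$ we then have

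$$z(u')=\Psi_{u'}(z(u)),$$

where the map $\Psi_{u'}$ on $\{z\colon|\ln z|\le R_j\}$ is determined by the bundle of $u$ and the itinerary.

### 5.3. Coalescence

Fix an itinerary, and let $S=\sum_i\Delta_i$. This sum does not depend on the starting value or on the marks.

**Lemma 5.2.** *There are a mode and a direction, depending on the itinerary, under which $\mathrm P(dS\ge\Gamma/20)=1-o(1)$, uniformly over itineraries.*

*Proof.* Call a forward ordinary step *young* if its segment starts in this block and the step is among the first $\ell$ of the segment. Call the other forward ordinary steps *old*. Let $J$ be the number of young steps. Write $\mathrm E_\pm$ for expectation in direction $\pm1$.

*Case 1: $J<k\ell/100$.* Take mode I. The signs are independent, and

$$\mathrm E\,x_t=\eta^2(\mu_t+O(\eta^2)),$$

where $\mu_t=-\frac12,\frac12,-\frac32$ at free, forward, and exit steps, respectively. For a given unit, let $A_1,A_2$ be the sums of the $x_t$ over its two halves. Let $\bar\mu_1,\bar\mu_2$ be the corresponding averages of $\mu_t$.

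By Hoeffding's inequality, the running sum in a unit exceeds $h-2\eta$ in modulus with probability at most $\exp(-c\ln^2n)$. So the additional stopping rule has a negligible effect on expectations, and

$$\mathrm E_+\Delta_i-\mathrm E_-\Delta_i=\mathrm EA_2\,\big(\mathrm P(A_1>0)-\mathrm P(A_1<0)\big)+o(\tau^{3/2}).$$

The sum $A_1$ has mean $\tau(\bar\mu_1+o(1))$ and variance $\tau(1+o(1))$. The Berry–Esseen theorem approximates its distribution function by a normal one with error $O(\ell^{-1/2})$. By (5.1), $\ell^{-1/2}=\eta/\sqrt\tau=o(\sqrt\tau)$. Hence

$$\mathrm E_+\Delta_i-\mathrm E_-\Delta_i=\sqrt{2/\pi}\;\tau^{3/2}(\bar\mu_1\bar\mu_2+o(1)).$$

We now sum over the units.

- If all the steps of a unit are old, then $\bar\mu_1\bar\mu_2=\frac14$.
- If none is old and $r$ steps are not free, then $\bar\mu_1\bar\mu_2\ge\frac14-\frac{3r}{2\ell}$.
- The old steps form at most $J/\ell+1$ intervals, so at most $2J/\ell+2$ units remain. In each of them $\bar\mu_1\bar\mu_2\ge-\frac34$.

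There are $o(k\ell)$ exits. Therefore

$$\sum_{\text{units}}\bar\mu_1\bar\mu_2\ge\frac k4-\frac{7J}{2\ell}-o(k)\ge\frac k5.$$

It follows that $\mathrm E_+S-\mathrm E_-S\ge\Gamma/7$, so one direction has $\mathrm E(dS)\ge\Gamma/14$. The units are independent, and so $\operatorname{var}S\le kh^2=\Gamma^2\ln^2n/(k\tau^2)=o(\Gamma^2)$. Chebyshev's inequality gives the claim.

*Case 2: $J\ge k\ell/100$.* Take mode II. The laws $\nu_\pm$ are exchangeable. Let $\lambda$ be the difference between the means of a coordinate under $\nu_+$ and $\nu_-$. In (a), $\lambda=2\delta'$. In (b),

$$\lambda=\frac{2\delta'}\ell\,\mathrm E_{\nu_0}\Big(\sum_i(s_i-\eta)\Big)_+\ge\frac{c\delta'}{\sqrt\ell}.$$

We have $x_t=\frac12\ln(1-\eta^2)+s_t\operatorname{artanh}\eta$. Between the two directions, the mean of $s_t$ differs by $\lambda$ at a young step, by $-\lambda$ or 0 at an exit, and by 0 elsewhere. So one direction has

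$$\mathrm E(dS)\ge c\eta\lambda k\ell.$$

Different segments have independent proposals. A signed sum of $r\le\ell$ coordinates of $\nu_d$ has variance at most $r+4\delta'r^2$ in (a), and at most $2r$ in (b).

In (a) we obtain $\mathrm E(dS)\ge cm^2k\tau$, which is of larger order than $\Gamma$, and $\operatorname{var}S\le Ck\tau(1+\delta'\ell)$. Since $k\eta\sim m^2$,

$$\frac{\operatorname{var}S}{(\mathrm ES)^2}\le\frac C{k\tau}+\frac C{m^2k\eta}\to0.$$

In (b) we obtain $\mathrm E(dS)\ge c\delta'k\sqrt\tau\ge cm\Gamma$ and $\operatorname{var}S\le Ck\tau=o(\Gamma^2)$. In both cases Chebyshev's inequality applies again. ∎

**Lemma 5.3.** *For every fixed itinerary, $\Psi_{u'}$ is constant with probability at least $\rho=1/1000$.*

*Proof.* With probability $\frac14$ the mode and direction are those of Lemma 5.2. Assume this, and assume that $dS\ge\Gamma/20$. Put $S_i=d(\Delta_1+\dots+\Delta_i)$. Call unit $i$ *good* if

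$$S_{i'}\ge S_{i-1}\ \text{ for all }i'\ge i,\qquad S_U-S_{i-1}\ge3R.$$

For each level $t\in[0,S_U-3R)$, the unit following the last index with $S_i\le t$ is good. One unit serves an interval of levels of length at most $h$. So there are at least $(S_U-3R)/h\ge\Gamma/(40h)$ good units. The marks are independent of the $\Delta_i$. Hence some good unit is marked with probability at least $1-\mathrm e^{-1/40}$.

Suppose that unit $i$ is good and marked. By (5.10), every starting value leads to $y\ge F_{i-1}-h=F_i$ at the start of this unit. From then on, $y$ is never below the floor at the start of a unit, because the floors decrease and the unit is good. Thus $y$ follows the clock until it reaches $R_j$. It must do so, since $y\ge-R$ at the start of unit $i$ and the remaining increments total at least $3R$.

The probability of the plus sign at the closing step lies in $[\frac13,\frac23]$, for every starting value and every type of step. So, with probability at least $\frac13$, the common uniform variable gives the plus sign for all starting values. They are then all mapped to $z^*$.

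The total probability is at least $\frac1{12}(1-\mathrm e^{-1/40})-o(1)>\rho$. ∎

Lemma 5.3 concerns a fixed itinerary, whereas an algorithm chooses its queries adaptively. The remaining argument deals with this.

*Proof of Theorem 5.1.* We run the experiment of Subsection 5.2, exposing hidden variables only as they are needed.

A gate of level $m$ becomes *open* when it is touched. A gate $u$ of smaller level becomes *alerted* when its first successor $u'$ opens. At that moment we expose the bundle of $u$. The gate $u$ opens at once if $\Psi_{u'}$ is not constant. Otherwise it opens when a second successor opens. When the root opens, we expose its value. After each query these rules are applied upwards along the path of that query.

The exposed variables and the itineraries determine the value at every open gate $u'$. To see this for a gate other than the root, note that its predecessor is alerted, so $\Psi_{u'}$ is known. Either this map is constant, or the predecessor is open and we continue upwards. In particular, all the weights given to the algorithm can be computed from exposed variables.

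Consequently, just before a gate is alerted, its bundle is independent of everything that has happened, including the itinerary to its first open successor. By Lemma 5.3, the map to this successor is constant with conditional probability at least $\rho$.

Let $a_j$ and $o_j$ be the expected final numbers of alerted and of open gates of level $j$. The expected number of gates of level $j$ with at least two open successors is at most $o_{j+1}-a_j$. Since $o_j\le a_j$, we obtain

$$o_j\le(1-\rho)a_j+(o_{j+1}-a_j)\le o_{j+1}-\rho o_j.$$

As $o_m\le N$, the root opens with probability $o_0\le N(1+\rho)^{-m}$.

Until the root opens, the experiment does not use the root value. An algorithm therefore identifies that value with probability at most

$$\frac12+N(1+\rho)^{-m}+N^22^{-m}.$$

For $N\le\mathrm e^{m/2000}$ this is $\frac12+o(1)$. The two possible values of $\theta$ have ratio $\mathrm e^{2R_0}$. By (5.1), an estimate within a factor $\exp(n^{\gamma/5})$ would distinguish them. ∎

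## 6. Corollaries and remarks

The same thresholds govern the repair of a sampler.

**Corollary 6.1.** *Under any of the assumptions of Theorem 4.1, one can sample within total variation distance $\varepsilon$ of any $\pi_v$ in time polynomial in $n$ and $\varepsilon^{-1}$. On the inputs of Theorem 5.1, no procedure making polynomially many queries does this for all $v$ with $\varepsilon=n^{-2}$.*

Indeed, by starting the particles of Proposition 3.1 at $v$, Algorithm 4.1 estimates any $Z(v)$. We can then generate a leaf letter by letter, with error $\varepsilon/n$ at each letter. Conversely, corrected samplers and (2.1) would estimate $\theta$ within a factor of 2.

**Corollary 6.2.** *Theorem 5.1 also holds for $\frac13$-bounded weights with values in $\{0,1\}$, that is, for counting a set with an almost uniform sampler.*

Indeed, below each gate $u$ of level $m$ place $\lceil n^2\mathrm e^Rz(u)\rceil$ leaves of weight 1, splitting their number as evenly as possible at each word. There is room, since $mL+R=o(n)$. Sample as before down to these gates, and exactly below them. Rounding adds relative bias $O(n^{-2})$. Each query to the new instance can be simulated by one query to the old one.

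### 6.1. Remarks on alternative approaches

The exponent $\frac25$ can be read from Lemma 4.2. With $K$ strides per path, the cubic remainder contributes a factor of about $n\delta^2/\sqrt K$ to the contraction. Corrupted calls contribute $K\delta$. Both can be small exactly when $\delta$ is well below $n^{-2/5}$. The two modes of Section 5 exploit these two terms: mode I defeats paths with few sampler calls, and mode II defeats paths with many.

Annealing methods [7], [13] optimize the number of exact or very accurate samples, which is a different question. The sampling correctors of [3] rely on structural properties of the target distribution. The boosting lemma of [5] converts additive error into multiplicative error for local Gibbs distributions, but it assumes that the additive error can be made arbitrarily small.

Theorem 5.1 concerns general reductions which condition on prefixes. It does not exclude better results for a particular model, or for samplers which accept other inputs, such as arbitrary sets of fixed coordinates or many copies of an instance. The polynomial in Theorem 4.1 has high degree, and we make no claim of practical efficiency.

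Two exponents are not determined here. For arbitrary weights and additive bias, the critical exponent lies in $[\frac25,\frac47]$. For relative bias it lies in $[\frac13,\frac38]$.

### 6.2. Examples

**Example 6.1.** (*The Ising model.*) Consider $n$ spins with couplings $J_{xy}$ and fields $h_x$ of arbitrary signs. Assume that $|h_x|+\sum_y|J_{xy}|\le A$ for every $x$. Every conditional probability of a spin is at least $(1+\mathrm e^{2A})^{-1}$, so Theorem 4.1(a) applies. Suppose that, in some fixed order of the spins, the distribution conditional on each prefix can be sampled in polynomial time with total variation error $n^{-0.41}$. Then the partition function has a fully polynomial randomized approximation scheme, at any temperature. Methods 1–3 require an error of about $n^{-1/2}$ or less.

**Example 6.2.** (*The monomer-dimer model.*) Let the letters record the occupation of the $n$ edges of a graph with maximum degree $D$, at fixed activity $\lambda>0$. An edge is either blocked, or occupied with conditional probability between $\lambda(1+\lambda)^{-(2D-1)}$ and $\lambda/(1+\lambda)$. So Theorem 4.1(a) applies again. Without any bound on the degree or the activity, parts (b) and (c) remain available.
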